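# Quasinormal constraints can be rescaled into pseudonormal ones exactly when their cross-ratios are constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Martínez and Schuverdt separated CPLD, pseudonormality and quasinormality by three counterexamples. Each of them is a linear system whose constraints have been multiplied by positive functions. We ask how much of the difference between the three conditions is due to such factors. The factors are required to be continuous and to keep the constraints continuously differentiable. We prove that a system can be made pseudonormal at a point in this way if and only if it is quasinormal there and certain cross-ratios of its multipliers are locally constant. This is always the case under CPLD. Among Jacobians with a nontrivial null space, we characterize those for which quasinormality alone suffices. For inequality constraints the characterization is a list of three types. Finally, we give a quasinormal feasible set that has no pseudonormal description by finitely many continuously differentiable constraints.

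**Key words:** Nonlinear programming, constraint qualifications, quasinormality, pseudonormality, CPLD condition, scaling.

## 1 Introduction

A constraint qualification concerns the functions that describe a feasible set, so it may be gained or lost when the description changes. One of the mildest changes is to multiply each constraint by a positive function. This preserves the set defined by every single constraint, the active sets and the KKT points.

Andreani, Martínez and Schuverdt [1] proved that the CPLD condition of Qi and Wei [2] implies the quasinormality condition of Hestenes [3]. The pseudonormality condition of Bertsekas and Ozdaglar [4] implies quasinormality too. Counterexamples 1, 3 and 4 of [1] show that there is no other implication among the three. Their constraint functions are

$$(x_2e^{x_1},\ x_2),\qquad (-x_1,\ x_1(1+x_1)),\qquad (-x_1,\ x_1(1-x_1x_2^2)).$$

Each system becomes linear once a factor that is positive near the origin is removed. Quasinormality is insensitive to such factors. It is therefore natural to ask whether quasinormality is just pseudonormality, or CPLD, up to scaling.

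We show that it is not, and that for pseudonormality there is exactly one obstruction. Minimal dependences among the gradients persist at nearby points where the constraints involved vanish. Certain products of ratios of their coefficients must remain constant (Theorem 1). Among Jacobians with a nontrivial null space, we then find those that rule out the obstruction (Theorems 2 and 3), and we answer the same question for CPLD (Corollary 1).

Later work on quasinormality and pseudonormality has produced error bounds [5], directional versions [6], and conditions that interpolate between the two [7]. The closest work on changes of description is that of Lu [8] and of Andreani, da Rosa and Secchin [9]. There, conditions of constant rank type are reduced to the Mangasarian–Fromovitz condition by deleting constraints and turning inequalities into equalities. Here every constraint is kept and no constant rank is assumed. Our Counterexample 1 also shows that no such reduction leads in general from quasinormality to pseudonormality. We know of no earlier study of the scaling question.

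Some ideas come from other areas. The use of a varying cross-ratio as an obstruction to $C^1$ equivalence is due to Whitney [10]. For inequality constraints, our matrices of multipliers are slack matrices of polytopes. Our notion of rigidity is a local form of projective uniqueness in the model of Gouveia, Macchia, Thomas and Wiebe [11]. Lemma 2 is an elementary relative of Ilmanen's insertion lemma [12]. Its proof uses Fourier–Motzkin elimination, which Jiang and Luli [13] also apply to smooth solutions of inequalities.

Section 2 contains the definitions, and the three theorems are proved in Section 3. Section 4 treats CPLD and gives the counterexamples. Section 5 has some final remarks.

## 2 Definitions

All the questions are local at a feasible point $x\in\mathbb R^n$, so inactive inequalities are discarded. A *system* is

$$f_j(y)=0\quad (j\in E),\qquad f_j(y)\le 0\quad (j\in I),$$

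where $E,I$ partition $\{1,\dots,N\}$, the map $f$ is $C^1$ near $x$, and $f(x)=0$. Let $A=f'(x)$ have rows $a_j$, and put

$$\Lambda=\Big\{w\in\mathbb R^N \ \Big|\ \sum_j w_ja_j=0,\ \ w_j\ge0\ \ \forall j\in I\Big\},\qquad Z(y)=\{j\mid f_j(y)=0\}.$$

For an index set $C$ we write $|f_C(y)|=\max_{j\in C}|f_j(y)|$.

The system is *quasinormal* if there are no nonzero $w\in\Lambda$ and sequence $y_\nu\to x$ such that $w_jf_j(y_\nu)>0$ for all $\nu$ and all $j$ in the support of $w$. It is *pseudonormal* if, for each $w\in\Lambda$, we have $w\cdot f\le0$ near $x$. It satisfies *CPLD* if, for each nonzero $w\in\Lambda$, the gradients indexed by the support of $w$ are linearly dependent at all points near $x$.

A *rescaling* of $f$ is a $C^1$ system $\tilde f_j=\rho_jf_j$, where the $\rho_j$ are continuous and positive near $x$. By the definition of the derivative,

$$\nabla\tilde f_j(y)=\rho_j(y)\nabla f_j(y)\quad\text{whenever } f_j(y)=0. \tag{1}$$

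Hence $\tilde f$ is quasinormal if and only if $f$ is.

A *circuit* is the support $C$ of an element of $\Lambda$ such that $\{a_j\}_{j\in C}$ is minimally linearly dependent. Let $W$ be the finite set of all $w\in\Lambda$ whose support is a circuit and for which $\sum_j|w_j|=1$. Each circuit $C$ supports one element $w^C$ of $W$, or two elements $\pm w^C$ if $C\subset E$. Let $c\in(0,1]$ be a lower bound for the moduli of the nonzero entries of the elements of $W$.

Every vector of a subspace is a sum, without cancellation in any coordinate, of vectors of minimal support in that subspace [14]. So every element of $\Lambda$ is a nonnegative combination, without cancellation, of elements of $W$. Consequently the three conditions above need only be tested on $W$. Together with Farkas' lemma, this also gives the following fact.

**(F)** Let $b\in\mathbb R^N$ and $\tau\in\mathbb R^N_+$ satisfy $w\cdot b\le\sum_j|w_j|\tau_j$ for all $w\in W$. Then some $d\in\mathbb R^n$ satisfies

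$$|a_j\cdot d-b_j|\le\tau_j\quad(j\in E),\qquad a_j\cdot d\ge b_j-\tau_j\quad (j\in I). \tag{2}$$

The *graph* of a matrix $S$ is the bipartite graph that joins row $C$ to column $j$ when $S_{Cj}\ne0$. The *cross-ratio* of a cycle $j_1,C_1,j_2,\dots,j_l,C_l,j_{l+1}=j_1$ in this graph is

$$\prod_{i=1}^l \frac{S_{C_ij_i}}{S_{C_ij_{i+1}}}.$$

It does not change when rows or columns are multiplied by nonzero numbers. For $J\subset\{1,\dots,N\}$, let $S_J$ be the matrix with $N$ columns whose rows are the $w^C$ with $C\subset J$. Let $G_J$ be its graph, and put $G=G_{\{1,\dots,N\}}$.

Suppose that $f$ is quasinormal, $y$ is near $x$, and $C\subset Z(y)$ is a circuit. Lemma 1 will show that the gradients $\nabla f_j(y)$, $j\in C$, satisfy a linear relation that is unique up to a factor, and that its coefficient vector $w^C(y)$ has support $C$. Let $S(y)$ be the matrix with these rows. We say that $f$ has *constant cross-ratios* if $S(y)$ and $S_{Z(y)}$ have the same cross-ratios for all $y$ near $x$, feasible or not. By (1), a rescaling only scales the rows and columns of these matrices, so it does not affect this property.

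We will construct a pseudonormal rescaling in two steps. The first makes the vectors $w^C(y)$ independent of $y$. The second removes the remaining errors, which are of higher order.

## 3 Main results

We begin with three lemmas. The first uses the change of coordinates from Lemmas 1 and 2 of [1].

**Lemma 1.** *Let $f$ be quasinormal and let $U$ be a sufficiently small closed ball centered at $x$. Let $w\in W$ have support $C$, and put $U_C=\{y\in U\mid C\subset Z(y)\}$.*

*(a) For $y\in U_C$, the gradients $\nabla f_j(y)$, $j\in C$, satisfy exactly one nontrivial linear relation, up to a factor. Its coefficient vector $w(y)$ can be chosen continuous on $U_C$, with the same signs as $w$, and with $w(x)=w$.*

*(b) For all $y\in U$ we have $w\cdot f(y)\le \frac c2|f_C(y)|$.*

*(c) Suppose that $w(y)$ is proportional to $w$ on $U_C$. Then for each $\varepsilon>0$ there is $\delta>0$ such that $w\cdot f(y)\le\varepsilon|f_C(y)|$ whenever $y\in U$ and $|f_C(y)|\le\delta$.*

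*(d) Suppose that CPLD holds. Then $w(y)$ is proportional to $w$ on $U_C$. Moreover, if $y\in U$, $k\in C$ and $C\setminus\{k\}\subset Z(y)$, then $k\in Z(y)$.*

*Proof.* Fix $k\in C$. The functions $u_j=w_jf_j$, $j\in C\setminus\{k\}$, have independent gradients at $x$. Complete them to $C^1$ coordinates $(u,z)$ centered at $x$; either group may be empty. Write $w\cdot f=r(u,z)$. Then

$$r(0,0)=0,\qquad \nabla r(0,0)=0,\qquad w_kf_k=r-\sum_j u_j.$$

If $r(0,z)>0$, then all the $w_jf_j$, $j\in C$, are positive at $(u,z)$ for small $u$ with positive entries. By quasinormality this cannot happen for arbitrarily small $z$. So on a small coordinate box we have $r(0,z)\le0$ and $|\partial r/\partial u_j|\le c/2$. Take $U$ inside these boxes for all the finitely many pairs $(w,k)$. On the box,

$$r(u,z)\le\int_0^1\nabla_ur(su,z)\cdot u\,ds,\qquad \sum_j|u_j|\le|f_C|. \tag{3}$$

This proves (b).

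A point $y\in U_C$ has coordinates $(0,z)$ with $r(0,z)=0$. Thus $z$ maximizes $r(0,\cdot)$, and $\nabla_zr(0,z)=0$. It follows that

$$\sum_{j\in C\setminus\{k\}}\Big(1-\frac{\partial r}{\partial u_j}(0,z)\Big)w_j\nabla f_j(y)+w_k\nabla f_k(y)=0. \tag{4}$$

The gradients with $j\ne k$ are independent, so (a) holds.

Under the hypothesis of (c), relation (4) gives $\nabla_ur=0$ on $U_C$. If (c) failed, there would be points $y_\nu\in U$ with $|f_C(y_\nu)|\to0$ and $w\cdot f(y_\nu)>\varepsilon|f_C(y_\nu)|$. A subsequence converges to a point of $U_C$. Along it, (3) bounds $w\cdot f(y_\nu)$ above by $o(|f_C(y_\nu)|)$, a contradiction.

Under CPLD, the gradient of $w\cdot f$ is a combination of the $\nabla u_j$ throughout a small box. So $r$ does not depend on $z$, and $r(0,z)=0$, $\nabla_ur(0,z)=0$. This gives both assertions of (d). □

**Lemma 2.** *Let $B$ be a constant matrix and let $b$ be a $C^1$ map on an open set $\Omega$. If $Bd\ge b(y)$ is solvable for each $y\in\Omega$, then it has a solution $d(y)$ of class $C^1$ on $\Omega$.*

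*Proof.* Suppose first that $d$ is a scalar. Rows with a zero coefficient hold automatically. The others have the form $\psi_i\le d$ or $d\le\varphi_l$, with $C^1$ functions satisfying $\psi_i\le\varphi_l$. If there are no such rows, take $d=0$. Otherwise, changing the sign of $d$ if necessary, we may assume that there is a lower bound. If there is only one, it is a solution. So it suffices to merge two lower bounds $\psi_1,\psi_2$ into one. Put

$$\gamma=\prod_{i=1}^2\prod_l\frac{\varphi_l-\psi_i}{1+\varphi_l-\psi_i},\qquad \psi=\frac{\psi_1+\psi_2+\sqrt{(\psi_1-\psi_2)^2+\gamma^2}}2,$$

where an empty product is $1$. Since $0\le\gamma\le\varphi_l-\max\{\psi_1,\psi_2\}$, we have $\max\{\psi_1,\psi_2\}\le\psi\le\varphi_l$ for all $l$.

The square root is $C^1$ wherever it is positive. Where it vanishes, $\psi_1=\psi_2=\varphi_l$ for some $l$. The nonnegative functions $\varphi_l-\psi_1$, $\varphi_l-\psi_2$ and $\gamma$ then vanish, and so do their gradients. Hence the square root has derivative zero there. The norm of its gradient is everywhere at most $\|\nabla(\psi_1-\psi_2)\|+\|\nabla\gamma\|$, so the gradient is continuous at these points too. Thus $\psi$ is $C^1$.

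In general, eliminate the last unknown by the Fourier–Motzkin method. The resulting system has a constant matrix and a $C^1$ right-hand side, and its solutions are exactly the vectors that extend to solutions of the original system. By induction it has a $C^1$ solution. The scalar case supplies the last unknown. □

**Lemma 3.** *Let $f$ be quasinormal with constant cross-ratios. Then $f$ has a rescaling $F$ with $F'(x)=A$ such that $\sum_jw^C_j\nabla F_j(y)=0$ for all $y$ near $x$ and all circuits $C\subset Z(y)$.*

*Proof.* Take a small ball $U$ as in Lemma 1. For $y\in U$ consider the linear equations

$$s_j+t_C=\log\frac{w_j^C(y)}{w_j^C}\qquad (j\in C\subset Z(y)), \tag{5}$$

with one unknown $s_j$ for each index and one unknown $t_C$ for each circuit. The equations correspond to the edges of $G_{Z(y)}$. Those on a spanning forest can be solved successively. Every other edge closes a cycle, and its equation holds because the cross-ratio of that cycle is constant. Thus the solution set $\Sigma(y)$ is a nonempty affine space.

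The map $\Sigma$ is lower semicontinuous. Indeed, let $(s,t)\in\Sigma(y_0)$ and $y\to y_0$. Eventually $Z(y)\subset Z(y_0)$, so by Lemma 1(a) the residual of $(s,t)$ in the equations at $y$ tends to zero. These equations are consistent, and only finitely many coefficient matrices occur. So the distance from $(s,t)$ to $\Sigma(y)$ tends to zero.

By Michael's theorem [15], a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Euclidean space has a continuous selection. Let $(s(y),t(y))$ be one for $\Sigma$. Its value at $x$ solves all the homogeneous equations. Subtracting that value, we may assume that $s(x)=0$.

Let $H_j=\{y\in U\mid f_j(y)=0\}$. We construct rescaled functions $F_j$ such that

$$\nabla F_j=e^{s_j}\nabla f_j\quad\text{on } H_j. \tag{6}$$

If $a_j=0$, then $\{j\}$ is a circuit and $\nabla f_j=0$ on $H_j$ by Lemma 1(a), so we take $F_j=f_j$.

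Let $a_j\ne0$. The field $e^{s_j}\nabla f_j$ is continuous, and $e^{s_j(y)}\nabla f_j(y)\cdot(y'-y)=o(\|y'-y\|)$ uniformly for $y,y'$ in the compact set $H_j$. These are the hypotheses of Whitney's extension theorem [16] for the existence of a $C^1$ function $F_j$ that vanishes on $H_j$ and satisfies (6). In local coordinates $(u,z)$ with $u=f_j$,

$$F_j(u,z)=u\int_0^1\frac{\partial F_j}{\partial u}(\xi u,z)\,d\xi.$$

The integral is continuous and equals $1$ at $x$. So $F$ is a rescaling with $F'(x)=A$.

Finally, for $C\subset Z(y)$, equations (5) and (6) give

$$\sum_jw_j^C\nabla F_j(y)=e^{-t_C(y)}\sum_jw_j^C(y)\nabla f_j(y)=0.\qquad\square$$

We can now answer the question for a given system.

**Theorem 1.** *A system has a pseudonormal rescaling if and only if it is quasinormal and has constant cross-ratios.*

*Proof.* For necessity we may assume, by invariance, that $f$ itself is pseudonormal. Then it is quasinormal. If $y$ is near $x$ and $C\subset Z(y)$, then $y$ is a local maximizer of $w^C\cdot f$. So $w^C(y)$ is proportional to $w^C$, and the cross-ratios are constant.

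For sufficiency, Lemma 3 allows us to assume that the hypothesis of Lemma 1(c) holds for every $w\in W$. For $t>0$, let $\omega_0(t)$ be the least nonnegative number such that $w\cdot f(y)\le\omega_0(t)|f_C(y)|$ whenever $w\in W$ has support $C$, $y\in U$ and $|f_C(y)|\le t$. This function is bounded and nondecreasing, and it tends to $0$ with $t$ by Lemma 1(c). Put

$$\omega(t)=\frac1t\int_t^{2t}\omega_0(s)\,ds,\qquad\omega(0)=0,\qquad \theta(t)=\frac1c\int_0^{2|t|}\omega(s)\,ds .$$

Then $\omega$ is continuous and $\omega\ge\omega_0$. So $\theta$ is $C^1$ on $\mathbb R$, with $\theta(0)=\theta'(0)=0$ and $c\,\theta(t)\ge|t|\,\omega_0(|t|)$ for $t\neq0$. Using an index of $C$ at which $|f_C(y)|$ is attained, we get

$$w\cdot f(y)\le\sum_j|w_j|\,\theta(f_j(y))\qquad(w\in W,\ y\in U).$$

By (F), system (2) is solvable for $b=f(y)$ and $\tau_j=\theta(f_j(y))$. It is a system of linear inequalities with a constant matrix and a $C^1$ right-hand side. By Lemma 2 it has a $C^1$ solution $d(y)$ in the interior of $U$. Define

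$$\tilde f_j(y)=a_j\cdot d(y)\quad(j\in E),\qquad \tilde f_j(y)=f_j(y)-\theta(f_j(y))\quad(j\in I).$$

These functions are $C^1$, and $|\tilde f_j-f_j|\le\theta(f_j)$. Let $\rho_j=\tilde f_j/f_j$ where $f_j\ne0$, and $\rho_j=1$ elsewhere. Since $\theta(t)/t\to0$, the function $\rho_j$ is continuous, and it is positive near $x$. So $\tilde f$ is a rescaling, and $\tilde f'(x)=A$ by (1). For every $w\in\Lambda$,

$$w\cdot\tilde f(y)\le w\cdot Ad(y)=0.$$

Thus $\tilde f$ is pseudonormal. □

We next ask when the Jacobian alone excludes the obstruction. Fix $E$ and $I$. Call $A$ *scalable* if every quasinormal system with Jacobian $A$ has a pseudonormal rescaling. Call $J$ a *flat* if $J=\{j\mid v_j=0\}$ for some $v\in\mathbb R^N$ such that $w\cdot v\le0$ for all $w\in\Lambda$. Call $S_J$ *rigid* if all sufficiently close matrices with the same zero entries and the same rank have the same cross-ratios as $S_J$.

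**Theorem 2.** *If $S_J$ is rigid for every flat $J$, then $A$ is scalable. The converse holds if $\operatorname{rank}A<n$.*

*Proof.* Assume rigidity. Let $f$ be quasinormal with Jacobian $A$, let $y$ be near $x$, and put $J=Z(y)$.

By Lemma 1(b) and (F), system (2) has a solution $d$ for $b=f(y)$ and $\tau_j=|f_j(y)|/2$. Put $v_j=a_j\cdot d$ for $j\in E$, and $v_j=b_j-\tau_j$ for $j\in I$. Then $v$ vanishes exactly on $J$, and $w\cdot v\le w\cdot Ad=0$ for $w\in\Lambda$. So $J$ is a flat.

Let $J'$ be the union of the circuits contained in $J$. The sum of the rows of $S_J$ is positive on $J'\cap I$. Adding a large multiple of it to any linear relation among the $a_j$, $j\in J'$, gives an element of $\Lambda$ supported in $J'$, which is a combination of rows of $S_J$. Hence these rows span the space of all such relations.

The rows of $S(y)$ are relations among the $\nabla f_j(y)$, $j\in J'$. The rank of these gradients is at least their rank at $x$, so $\operatorname{rank}S(y)\le\operatorname{rank}S_J$. The opposite inequality holds because $S(y)$ is close to $S_J$. There are finitely many flats, so rigidity gives constant cross-ratios, and Theorem 1 applies.

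For the converse, let $J$ be a flat, defined by a vector $v$, such that $S_J$ is not rigid. Consider the matrices with the same zero entries and rank as $S_J$ but with some different cross-ratio. They form a semialgebraic set whose closure contains $S_J$. By the curve selection lemma [17], there is an analytic arc $M(s)$ with $M(0)=S_J$ that lies in this set for small $s>0$.

Let $\Pi(s)$ be the orthogonal projector onto the null space of $M(s)$. It is smooth for small $s\ge0$, because the rank is constant. It leaves the coordinates outside $J$ unchanged, and $\Pi(0)A=A$.

Take $x=0$ and a unit vector $e$ with $Ae=0$, and write $t=e\cdot y$. Choose $\kappa>0$ with $|v_j|\ge2\kappa$ for $j\notin J$. Choose a smooth $\beta:\mathbb R\to[0,1]$ with $\beta(0)=1$ and $\beta=0$ on $[1,\infty)$. Define

$$\sigma(y)=\exp(-1/t^2)\,\beta\Big(\frac{\|Ay\|^2}{\kappa^2t^4}\Big),\qquad f(y)=\Pi(\sigma(y))Ay+t^2v,$$

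with $\sigma=0$ when $t=0$. The exponential factor makes $\sigma$ smooth. So $f$ is smooth, $f(0)=0$ and $f'(0)=A$.

To prove quasinormality, let $w\in W$ have support $C$ and let $y$ be small. We check that the numbers $w_jf_j(y)$, $j\in C$, are not all positive.

- If $\sigma(y)=0$, then $w\cdot f(y)=t^2\,w\cdot v\le0$.
- If $\sigma(y)>0$ and $C\subset J$, then row $C$ of $M(\sigma(y))$ is orthogonal to $f(y)$. This row or its negative has the same signs as $w$.
- If $\sigma(y)>0$ and there is $j\in C\setminus J$, then $\|Ay\|<\kappa t^2$, so $|f_j(y)|\ge\kappa t^2$. Positivity of all the terms would give $w\cdot f(y)\ge c\kappa t^2$. But $w\cdot f(y)\le\|\Pi(\sigma(y))-\Pi(0)\|\,\kappa t^2$, which is smaller for small $y$.

Finally, let $y=te$ with small $t\ne0$. Then $Z(y)=J$, $\sigma(y)>0$ and $M(\sigma(y))f'(y)=0$. So $S(y)$ equals $M(\sigma(y))$ up to row factors, and the cross-ratios are not constant. By Theorem 1, $A$ is not scalable. □

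For inequality constraints the criterion can be made explicit.

**Theorem 3.** *Let $E=\emptyset$ and $\operatorname{rank}A<n$. Then $A$ is scalable if and only if every connected component of $G$ is of one of the following types.*

*(i) It is a tree.*

*(ii) Its gradients $a_j$ lie on one line through the origin.*

*(iii) Up to positive factors, its gradients are the $2k$ vectors $\pm b_1,\dots,\pm b_k$, where $k\ge3$, $\sum_ib_i=0$, and any $k-1$ of the $b_i$ are linearly independent.*

*Proof.* Every $J$ is a flat: take $v=0$ on $J$ and $v=-1$ elsewhere. By Theorem 2, we must decide when all the $S_J$ are rigid.

*Sufficiency.* The matrix $S_J$ splits into blocks according to the components of $G$; we ignore its zero columns. A small perturbation cannot lower the rank of a block. So, if it preserves the zero entries and the total rank, it preserves the rank of each block. It is therefore enough to treat one block. A block whose graph is a forest has no cross-ratios.

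In type (ii), unless the component is a tree, the circuits are the pairs of oppositely directed gradients. A nonempty block has a connected graph, two positive entries in each row, and linearly dependent columns. Any matrix with these properties has a null vector $\alpha$, which has no zero entry by connectedness. The entries of a row in columns $i,j$ then have ratio $|\alpha_j|/|\alpha_i|$. So all cross-ratios equal $1$, before and after the perturbation.

In type (iii), let $i$ and $i'$ be the indices of $b_i$ and $-b_i$. The circuits are $\{1,\dots,k\}$, $\{1',\dots,k'\}$ and the pairs $\{i,i'\}$. If $J$ omits one of these indices, the graph of the block is a forest. Otherwise the block has a connected graph, $k+2$ rows, rank $k+1$, and two positive entries in each column. The preceding argument applies to its transpose.

*Necessity.* Suppose that all the $S_J$ are rigid. The polytope $P=\{w\in\Lambda\mid\sum_jw_j=1\}$ has vertices $w^C$. Its faces are the sets $P_J$ of its elements supported in $J$. If $P_J$ is a simplex, the rows of $S_J$ are independent, so a single nonzero entry can be perturbed without changing the rank. That entry cannot lie on a cycle. Thus:

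**(T)** If $P_J$ is a simplex, then $G_J$ is a forest.

A segment is a simplex, so in particular:

**(T′)** If the relations among the $a_j$, $j\in J$, form a space of dimension two, then two distinct circuits in $J$ share at most one index.

Let $J_0$ be the index set of a component that is not a tree. By (T), $P_{J_0}$ is not a simplex. Let $Q$ be minimal among its nonempty faces that are not simplices. Then $Q$ is a simplicial polytope of some dimension $k\ge2$, with $\nu\ge k+2$ vertices and, say, $\phi$ facets.

*Step 1: the structure of $Q$.* For each facet $F$ choose an index $j(F)$ with $F=\{w\in Q\mid w_{j(F)}=0\}$. Let $\Gamma_F$ be the subgraph of $G$ on the $k$ vertices of $F$ and the $\phi-1$ indices $j(F')$, $F'\ne F$. It is a forest by (T). Each of the $k$ facets adjacent to $F$ misses one vertex of $F$, and every other $F'$ misses at least two. Counting edges gives

$$k+2(\phi-1-k)\le k+\phi-2.$$

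So $\phi\le2k$, and if $\phi=2k$ then $\Gamma_F$ is a tree.

Barnette's lower bound theorem [18] states that $\phi\ge(k-1)\nu-(k+1)(k-2)$ for a simplicial $k$-polytope. For $\nu\ge k+3$ this gives $\phi\ge3k-1>2k$. Hence $\nu=k+2$.

The vertices of a simplicial $k$-polytope with $k+2$ vertices split into two groups, of sizes $l+1$ and $m+1$ with $l,m\ge1$ and $l+m=k$. Its facets are obtained by omitting one vertex from each group [19, Section 6.1]. The inequality $(l+1)(m+1)\le2k$ forces $l=1$ or $m=1$. So the groups are $\{p,q\}$ and $\{v^1,\dots,v^k\}$, we have $\phi=2k$, and every $\Gamma_F$ is a tree.

Every coordinate other than the $j(F)$ vanishes on $Q$. Otherwise its zero set in $Q$ lies in a facet, and it is positive at the two vertices omitted by that facet. These two vertices belong to a common facet $F$. The extra index then closes a cycle with the tree $\Gamma_F$, contrary to (T).

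Let $i$ be the index of the facet omitting $p,v^i$, and let $i'$ be the index of the facet omitting $q,v^i$. The supports of $p$, $q$ and $v^i$ are $\{1,\dots,k\}$, $\{1',\dots,k'\}$ and $\{i,i'\}$. Put $b_i=p_ia_i$. Then $\sum_ib_i=0$, any $k-1$ of the $b_i$ are independent, and $a_{i'}$ is a positive multiple of $-b_i$.

*Step 2: the rest of the component.* Let $V$ be the span of the $b_i$. If $k\ge3$, let $J_1$ consist of the $2k$ indices just found. If $k=2$, let $J_1=\{j\in J_0\mid a_j\in V\}$. It suffices to prove that $J_1=J_0$, since this gives type (iii) or type (ii), respectively.

Suppose not. By connectedness, some circuit $D$ meets both $J_1$ and $J_0\setminus J_1$. The gradients indexed by $D\setminus J_1$ are independent, and a positive combination of them lies in $V$. Choose a minimal nonempty $T\subset D\setminus J_1$ for which some positive combination $u=\sum_{j\in T}\gamma_ja_j$ lies in $V$. Then $u\ne0$. Every combination of these gradients that lies in $V$ has coefficients proportional to $\gamma$. Otherwise we could subtract a multiple of it from $u$ and reduce $T$.

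Write $-u=\sum_i\xi_ib_i$. The $\xi_i$ are not all equal, because $u\neq0$. The relations on $T\cup\{1,\dots,k\}$ form a space of dimension two. One of them is $u+\sum_i(\xi_i-\min\xi)b_i=0$, so

$$T\cup\{i\mid\xi_i>\min\xi\}$$

is a circuit. Comparing it with $\{1,\dots,k\}$, we see from (T′) that at most one $\xi_i$ exceeds $\min\xi$. The same argument with the indices $i'$ shows that at most one $\xi_i$ is less than $\max\xi$. Every $i$ is of one of these two kinds, so $k=2$.

Now $V$ is a line, and $T$ has at least two elements because no $a_j$ with $j\in T$ lies in $V$. Two of the indices $1,2,1',2'$, say $j_1$ and $j_2$, have gradients directed opposite to $u$. The circuits $T\cup\{j_1\}$ and $T\cup\{j_2\}$ share $T$, and the relations on their union form a space of dimension two. This contradicts (T′). □

## 4 Relations with other constraint qualifications

Counterexample 3 of [1] shows that CPLD does not imply pseudonormality. By part (a) below, every such example can be repaired by scaling.

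**Corollary 1.**

*(a) Every system that satisfies CPLD has a pseudonormal rescaling.*

*(b) If every circuit is contained in $E$, a system has a rescaling that satisfies CPLD if and only if it is quasinormal and has constant cross-ratios.*

*(c) Let $\operatorname{rank}A<n$. Every quasinormal system with Jacobian $A$ has a rescaling that satisfies CPLD if and only if $A$ is scalable and every circuit is contained in $E$.*

*Proof.* (a) The system is quasinormal by [1, Theorem 1], and its cross-ratios are constant by Lemma 1(d). Apply Theorem 1.

(b) Here $W=-W$, so pseudonormality means that $w\cdot f$ vanishes near $x$ for all $w\in W$. This implies CPLD. Together with (a) and Theorem 1, this proves (b).

(c) Sufficiency follows from (b) and Theorem 1, and scalability is necessary by (a). Suppose that a circuit contains an index $k\in I$. Take $x=0$ and a unit vector $e$ with $Ae=0$, and put

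$$f_k(y)=a_k\cdot y-(e\cdot y)^2,\qquad f_j(y)=a_j\cdot y\quad(j\ne k).$$

This system is pseudonormal, hence quasinormal. At the points $te$, $t\neq0$, exactly the constraints other than $f_k$ vanish, and the same is true after any rescaling. By Lemma 1(d), no rescaling satisfies CPLD. □

The next result shows that examples as small as Counterexamples 1, 3 and 4 of [1] cannot display the obstruction.

**Corollary 2.** *A quasinormal system has a pseudonormal rescaling if $n\le2$ or $N\le3$.*

*Proof.* Let $y\ne x$ be near $x$, and consider a cycle of $G_{Z(y)}$. The gradients $a_j$ indexed by its circuits are nonzero, since a zero gradient belongs only to a circuit with one element.

These gradients are also collinear. For $n\le2$, two constraints with independent gradients at $x$ have no other common zero nearby. For $N\le3$, the existence of two circuits gives $\operatorname{rank}A\le1$.

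So the circuits of the cycle are pairs, and by Lemma 1(a) the gradients at $y$ are nonzero multiples $\alpha_j$ of a single vector. The cross-ratio is $\prod_{i=1}^l(-\alpha_{j_{i+1}}/\alpha_{j_i})=(-1)^l$, both at $y$ and at $x$. Apply Theorem 1. □

With four constraints the obstruction appears. It can even be a property of the feasible set itself.

**Counterexample 1.** *A quasinormal feasible set may have no description by finitely many $C^1$ equalities and inequalities that is pseudonormal or satisfies CPLD.*

Take $n=4$, $E=\emptyset$, $x=0$, and let $X$ be the feasible set of

$$f_1=-y_1,\qquad f_2=-y_2,\qquad f_3=y_1+2y_2-y_4^2,\qquad f_4=(2+y_3)y_1+y_2-y_4^2 .$$

The circuits are $\{1,2,3\}$ and $\{1,2,4\}$. Near the origin, $f_1>0$ and $f_2>0$ imply $f_3<0$ and $f_4<0$. So the system is quasinormal.

All four constraints vanish at $y^\tau=(0,0,\tau,0)$. Up to row factors,

$$S(y^\tau)=\begin{pmatrix}1&2&1&0\\ 2+\tau&1&0&1\end{pmatrix}.$$

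The cross-ratio $1/(2(2+\tau))$ is not constant, so no rescaling is pseudonormal.

Now suppose that some pseudonormal system $F$ describes $X$ near $0$. By pseudonormality, a constraint with zero gradient at $0$ holds throughout a neighborhood, so it can be discarded. The remaining constraints have nonzero gradients near $0$. None is an equality, because $X$ has interior points arbitrarily close to $0$.

Fix a small $\tau$ and $i\in\{1,2,3,4\}$. For $y_3=\tau$ and fixed $y_4\ne0$, the section of $X$ is a quadrilateral with one side for each constraint. Hence there are points $y\in X$ tending to $y^\tau$ at which $f_i$ is the only active constraint. Such a point lies on the boundary of $X$, so some $F_j$ vanishes there. Since $y$ locally maximizes $F_j$ on $X$, the gradient $\nabla F_j(y)$ is a positive multiple of $\nabla f_i(y)$. Passing to a subsequence, we find $j=j(i,\tau)$ such that $F_j(y^\tau)=0$ and $\nabla F_j(y^\tau)$ is a positive multiple of $\nabla f_i(y^\tau)$.

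Choose nonzero $\tau_\nu\to0$ along which the four indices $j(i,\tau_\nu)$ do not change. By continuity, the gradients are also positively proportional at $0$. These four constraints form a pseudonormal subsystem of $F$. Its cross-ratio is $1/4$ at $0$ and $1/(2(2+\tau_\nu))$ at $y^{\tau_\nu}$, which contradicts Theorem 1. By Corollary 1(a), $X$ has no CPLD description either.

Setting $y_4=0$ gives a quasinormal system with $n=3$ and $N=4$ that has no pseudonormal rescaling. So both bounds in Corollary 2 are sharp. Adding the equality $y_3=0$ to this system creates no new circuit and makes the points $y^\tau$, $\tau\neq0$, infeasible. So infeasible points must be included in the definition of constant cross-ratios. Finally, the same four gradients regarded as vectors of $\mathbb R^2$ form a scalable matrix, by Corollary 2. So the hypothesis $\operatorname{rank}A<n$ cannot be dropped from Theorems 2 and 3.

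Our last example explains why the factors are only required to be continuous.

**Counterexample 2.** *A polynomial system that satisfies CPLD may have no pseudonormal rescaling whose factors are differentiable at $x$.*

Take $n=2$, $I=\emptyset$, $x=0$, and

$$f_i=y_2-iy_1\quad(i=1,\dots,4),\qquad f_5=y_2-y_1^2.$$

The gradients at $0$ are pairwise independent. So every circuit consists of three vectors in the plane, and CPLD holds.

Suppose that $\tilde f$ is a pseudonormal rescaling with factors differentiable at $0$. Constant positive factors preserve pseudonormality, so we may assume that $\rho_i(0)=1$. Near $0$, the vector $\tilde f(y)$ is orthogonal to the null space of $A^T$. Hence $\tilde f=Ad$, where $d=(A^TA)^{-1}A^T\tilde f$. Differentiability of the factors gives

$$d(y)=y+q(y)+o(\|y\|^2)$$

for a homogeneous quadratic map $q$.

The polynomial $\pi(m)=q_2(1,m)-m\,q_1(1,m)$ has degree at most three. For $i=1,\dots,4$, the identity $\tilde f_i(t,it)=0$ gives $\pi(i)=0$. So $\pi$ is the zero polynomial. But $\tilde f_5(t,t^2)=0$ gives $\pi(0)=-1$, a contradiction.

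## 5 Conclusions

Up to rescaling, CPLD implies pseudonormality, and pseudonormality is the same as quasinormality with constant cross-ratios. The three conditions compared in [1] therefore form a chain once scaling is disregarded. Both steps of the chain are strict, by the proof of Corollary 1(c) and by Counterexample 1. The second remains strict even when any finite $C^1$ description of the feasible set is allowed.

Two questions are not settled here. For Jacobians of rank $n$, Theorem 1 applies to each system, but the rigidity condition of Theorem 2 is only sufficient for scalability. When equalities are present, we do not know whether that condition reduces to an explicit list like the one in Theorem 3.
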